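\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{AS}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\OBS}{\mathcal{O}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\fin}{\hfill$\blacktriangleleft$}

\begin{document}

\title{Analytical condition for local identifiability with generic time varying parameters of any H\"older regularity, and its application in viral dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The available general tests for the identifiability of nonlinear ODE models with time varying parameters assume that these parameters are analytic or infinitely differentiable. This paper removes that assumption and shows that removing it changes the answer. For any smooth model, each time varying parameter may have its own regularity $C^{s_j}$, $0\le s_j\le\infty$. We give a necessary and sufficient condition for local identifiability from exact data, computed by a finite procedure from derivatives and matrix ranks. It holds along every trajectory that stays in an open dense set of regular points and whose parameters satisfy an explicit roughness property. We prove that this property is both prevalent and Baire generic. Near a regular point we also describe all the trajectories that produce the same output. As an application, we study an HIV model with time varying infection and death rates. None of its parameters is identifiable when both rates are analytic. For generic rates of finite regularity, its four constant parameters become identifiable one at a time, as the difference between the two regularities passes $-1$, $0$, $1$ and $2$.
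\end{abstract}

\section{Introduction}\label{SecIntro}

An ODE model relates measured outputs to a hidden state and to unknown parameters. Before fitting the model, one wants to know which of these quantities the outputs determine. This property is called {\it observability} for the state \cite{HK} and {\it identifiability} for the parameters \cite{Miao}. Some parameters, such as the infection rate of a virus under treatment, are unknown functions of time. We call them {\it time varying parameters} or {\it unknown inputs}.

For smooth unknown inputs the local problem is well developed. Its roots are the inversion algorithms of \cite{Hir,Singh} and their formulation by differentials \cite{DGM}. Rank tests on a state extended with the derivatives of the inputs are given in \cite{Villa,Maes,Shi}, and a stopping criterion for unknown input observability in \cite{SKB}. Building on his algorithm in \cite{IF22}, Martinelli stated a general necessary and sufficient condition for the local identifiability of analytic time varying parameters \cite[Theorem 2]{Source}, together with one parameter families of indistinguishable values (see also \cite{Long}). The latest form of that theory \cite{NF} gives a normal form for systems with smooth unknown inputs. For rational models whose inputs are all known, the globally observable functions can be computed \cite{DPR}.

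These treatments of unknown inputs share two limitations:
\begin{itemize}
\item They differentiate the unknown inputs as often as needed. Hence they do not address a parameter that is only continuous, or only $C^k$.
\item The indistinguishable values that underlie a negative verdict may contain derivatives of the true inputs. Such values need not exist in a class of finite regularity.
\end{itemize}

The second limitation cannot be removed by approximation. Consider a model with one unknown constant $\theta$:
\begin{equation}\label{EqToy}
\dot X=W_2,\qquad y=[W_1,~X+\theta W_1].
\end{equation}
For analytic inputs $\theta$ is unidentifiable, since $\theta+\tau$, $X-\tau W_1$ and $W_2-\tau\dot W_1$ give the same output. Now let both inputs range over $C^k$, with $k$ finite but as large as we like. A generic $W_1$ is not $C^{k+1}$. Then $\theta$ is the only number for which $y_2-\theta y_1$ is $C^{k+1}$, and every unknown in (\ref{EqToy}) is identifiable. Finite regularity therefore requires a different condition.

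We make three contributions:
\begin{enumerate}
\item A necessary and sufficient condition for local identifiability, for every vector of regularities $s\in[0,\infty]^m$, along regular and rough trajectories (Theorem \ref{ThCondition}). Regular points are open and dense (Proposition \ref{PrStop}), and rough parameters are generic (Theorem \ref{ThGeneric}).
\item A description of all the trajectories that are indistinguishable from a rough one near a regular point, by finitely many free constants and free functions (Theorem \ref{ThAll}).
\item The exact regularity thresholds at which the parameters of an HIV model become identifiable (Proposition \ref{PrHIV}).
\end{enumerate}

When every $s_j$ is infinite, our procedure is the classical computation of the differentials of the output derivatives, and we claim no novelty for it. The new content concerns finite and mixed regularities.

Several ingredients come from earlier work. For input affine systems with equal finite regularities, our recursion is in essence the controlled invariant distribution algorithm \cite{IKGM}. Isidori and Moog showed that this algorithm and system inversion can disagree for nonlinear systems \cite{IM}. Here the disagreement appears as the difference between finite and infinite regularity. The principle that the coefficient of a rough signal is uniquely determined is familiar from rough path theory \cite{HP,FS}; the reconstruction of a rough control is studied in \cite{BD}. Our proof of genericity adapts the entropy argument of Kolmogorov and Vitushkin on superpositions of smooth functions \cite{KT}. Our free coordinates are the parametric derivatives of differential algebra \cite{Ritt}.

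Section \ref{SecProblem} sets up the problem, Section \ref{SecCondition} states the results, Section \ref{SecHIV} treats the HIV model, and Section \ref{SecConclusion} concludes. The general results are proved in the appendix, without using any result of \cite{Source,IF22}.

\section{Problem and basic assumptions}\label{SecProblem}

We consider one experiment, on a compact interval $J$, on the model
\begin{equation}\label{EqGeneral}
\dot X=f(t,X,W),\qquad y=h(t,X,W).
\end{equation}
The constant parameters are components of $X$ with zero derivative, and $W=[W_1,\ldots,W_m]$ collects the time varying ones. A smooth known input is absorbed in the dependence on $t$. A known input of finite regularity is included in both $W$ and $y$.

All time intervals have positive length. For $r=k+\alpha$, with $k$ an integer and $0\le\alpha<1$, we denote by $C^r$ the H\"older space $C^{k,\alpha}$ (the space $C^k$ if $\alpha=0$). Smooth means $C^\infty$.

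\begin{AS}\label{AsSmooth}
$f$ and $h$ are smooth on an open subset of a Euclidean space.
\end{AS}

\begin{AS}\label{AsClass}
A vector $s\in[0,\infty]^m$ is given, and the admissible inputs are those in $\mathcal W^s:=\prod_jC^{s_j}(J)$.
\end{AS}

Both assumptions are in force throughout. A {\it trajectory} is a solution of (\ref{EqGeneral}) with admissible inputs. Two trajectories are close if their initial states are close and their inputs are close in $\mathcal W^s$.

It is convenient to bring all the finite regularities into one window of length one. Let $\sigma=\min_js_j$, and let $a$ collect the $W_j$ with $s_j=\infty$. For each finite $s_j$ set
\[
k_j=\lfloor s_j-\sigma\rfloor,\qquad w_j=W_j^{(k_j)},\qquad r_j=s_j-k_j .
\]
Then $\sigma\le r_j<\sigma+1$. Let $x\in\R^n$ consist of $X$ and the derivatives $W_j^{(l)}$ with $l<k_j$. Keeping the names $f$ and $h$, we obtain the equivalent model
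\begin{equation}\label{EqReduced}
\dot x=f(t,x,a,w),\qquad y=h(t,x,a,w).
\end{equation}

We denote by $\M_k$ the space with coordinates $(t,x,w,a,\dot a,\ldots,a^{(k)})$. The space $\M_\infty$ has all the derivatives of $a$ as coordinates and carries the product topology. A trajectory is identified with the curve $P(t)$ that it defines in these spaces.

The {\it level} of the coordinate $w_j$ is $r_j$. All the other coordinates are called {\it slow} and have level $\sigma+1$. By (\ref{EqReduced}), a coordinate of level $r$ is $C^r$ along every trajectory. If $\ell$ is the level of some $w_j$, we write $\ell^+$ for the smallest level above $\ell$.

\begin{df}[Local identifiability]\label{DfId}
A smooth function $\gamma$ on $\M_0$ is locally identifiable along $P$ at $t_0\in J$ if $\gamma(P'(t_0))=\gamma(P(t_0))$ for every trajectory $P'$ that is sufficiently close to $P$ and has the same output on $J$.
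\end{df}

The function $\gamma$ can be a state component, a constant parameter, a time varying parameter, or any combination of them.

\begin{df}[Roughness]\label{DfRough}
The input $W$, and any trajectory driven by it, is rough if there is no index $j$ and no subinterval of $J$ on which
\begin{equation}\label{EqNotRough}
w_j(t)=G\big(p(t),\widehat w_j(t)\big).
\end{equation}
Here $\widehat w_j$ denotes the other components of $w$, $G$ is any smooth function, and $p$ is any finite tuple of functions of class $C^{r_j^+}$.
\end{df}

For a single continuous parameter, rough means not $C^1$ on any interval. If every $s_j$ is infinite, there is no $w$ and every trajectory is rough.

\section{Analytical condition for any regularity}\label{SecCondition}

We first define the procedure (Section \ref{SubOperations}) and its stopping test (Section \ref{SubStop}). We then state the condition (Section \ref{SubCondition}), describe the indistinguishable trajectories (Section \ref{SubAll}), and discuss the role of $s$ (Section \ref{SubRole}).

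\subsection{Basic operations}\label{SubOperations}

All the constructions are local. Let $E$ be the span of the differentials of the slow coordinates. If $\ell$ is the level of some $w_j$, let $E_\ell$ be the span of the differentials of the coordinates of level greater than $\ell$. For the largest such $\ell$ we have $E_\ell=E$.

\subsubsection{Separation}
For a codistribution $\Omega$ on $\M_k$, define
\begin{equation}\label{EqR}
R_\ell\Omega=\Omega+\spn\Big\{\frac{\partial\omega}{\partial w_j}:~\omega\in\Omega\cap E_\ell,~r_j\le\ell\Big\},
\end{equation}
where the derivative acts on the coefficients of the covector field $\omega$. We denote by $\langle\Omega\rangle$ the result of applying the operators $R_\ell$ cyclically until none of them increases the rank. This takes at most $\dim\M_k$ cycles.

\subsubsection{Time differentiation}
Let
\[
D=\frac{\partial}{\partial t}+f\cdot\frac{\partial}{\partial x}+\sum_{l\ge0}a^{(l+1)}\cdot\frac{\partial}{\partial a^{(l)}}.
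\]
We apply the Lie derivative $\Li_D$ only to covector fields in $E$, so no time derivative of $w$ ever appears. The procedure computes the following codistributions, with $\Omega_k$ defined on $\M_k$:
\begin{equation}\label{EqRecursion}
\begin{aligned}
\Omega_0&=\big\langle\spn\{dt,dh\}\big\rangle,\\
\Omega_{k+1}&=\big\langle\Omega_k+\Li_D(\Omega_k\cap E)\big\rangle.
\end{aligned}
\end{equation}
By the Leibniz rule, it suffices to differentiate a basis in both (\ref{EqR}) and (\ref{EqRecursion}).

A point is {\it $k$-regular} if all the codistributions met in computing $\Omega_k$, and their intersections with each $E_\ell$, have constant rank near it. Only finitely many ranks are involved, so these points form an open dense set.

\subsection{Stopping test and outcomes}\label{SubStop}

A {\it free set} is a list of coordinates
\[
\pi=(\zeta,~\widetilde w,~b,~\dot b,~\ddot b,\ldots)
\]
where, for some $K\ge0$,
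\begin{itemize}
\item $\zeta$ consists of $n_\zeta$ components of $(x,a,\ldots,a^{(K-1)})$;
\item $\widetilde w$ consists of components of $w$;
\item $b$ consists of components of $a^{(K)}$.
\end{itemize}
Any of these may be empty. On $\M_k$, the list is truncated to the coordinates of $\M_k$. We put $L=\max\{K,~n+n_\zeta\}$. If $a$ is empty, all the $\M_k$ coincide and we put $K=L=0$ instead.

The free set {\it passes the test at stage} $k\ge L$ on an open set if the following two rank conditions hold there:
\begin{itemize}
\item[(T1)] $\Omega_{k+1}\cap\spn\{d\pi\}=0$.
\item[(T2)] For every coordinate $\xi$ of $\M_L$,
\[
d\xi\in\Omega_k+\spn\{d\pi_i:~\textnormal{level}(\pi_i)\ge\textnormal{level}(\xi)\}.
\]
\end{itemize}
At each stage there are finitely many free sets to try. A point of $\M_\infty$ is {\it regular} if, for some $k$, it is $(k+1)$-regular and some free set passes the test at stage $k$ near it. The outcomes of the procedure are then this free set and the codistribution
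\[
\OBS:=\Omega_k .
\]
The results below hold for any successful choice of $k$ and $\pi$.

\begin{pr}\label{PrStop}
The regular points are open and dense in $\M_\infty$. If every $s_j$ is finite, then every $(n+1)$-regular point is regular and one can take $\OBS=\Omega_n$.
\end{pr}

{\bf Proof:} See Appendix \ref{ApStop}.

\subsection{Identifiability of constant and time varying parameters}\label{SubCondition}

\begin{theorem}\label{ThCondition}
Let $s\in[0,\infty]^m$, and let $P$ be a rough trajectory on $J$ whose points are all regular. Let $\gamma$ be a smooth function on $\M_0$ such that $\OBS+\spn\{d\gamma\}$ has constant rank near $P(t_0)$. Then $\gamma$ is locally identifiable along $P$ at $t_0$ if and only if
\begin{equation}\label{EqCondition}
d\gamma\in\OBS\quad\textnormal{at } P(t_0).
\end{equation}
For the sufficiency of (\ref{EqCondition}), only $P(t_0)$ needs to be regular.
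\end{theorem}

{\bf Proof:} See Appendix \ref{ApCondition}.

\vskip.1cm
The roughness hypothesis excludes a negligible set of inputs. This holds in the sense of prevalence \cite{HSY}, on which the definitions of \cite{Source} are based, and also in the sense of Baire.

\begin{theorem}\label{ThGeneric}
For every $s\in[0,\infty]^m$, the inputs that are not rough form a shy and meagre subset of $\mathcal W^s$.
\end{theorem}

{\bf Proof:} See Appendix \ref{ApGeneric}.

\subsection{The indistinguishable trajectories}\label{SubAll}

Given a free set and a time $t_0$, the {\it free datum} of a trajectory is the triple $(\zeta(t_0),\widetilde w(\cdot),b(\cdot))$. It ranges over the product of $\R^{n_\zeta}$, the spaces $C^{r_j}(J)$ of the components of $\widetilde w$, and copies of $C^\infty(J)$.

\begin{theorem}\label{ThAll}
Consider a regular point, with stage $k$ and free set $\pi$. It has a neighbourhood $\Nb\subseteq\M_{k+1}$ on which
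\[
\OBS=\spn\{d\phi\},\quad(x,a,w)=\Psi(\phi,\pi),\quad D\zeta=F(\phi,\pi)
\]
for smooth maps $\phi,\Psi,F$, and on which the following holds. Let $P$ be a trajectory in $\Nb$ and $t_0\in J$, and consider
\begin{equation}\label{EqAll}
\left\{\begin{aligned}
\dot\zeta'&=F\big(\phi(P(t)),\pi'(t)\big),\quad\zeta'(t_0)=\zeta'_0,\\
(x',a',w')&=\Psi\big(\phi(P(t)),\pi'(t)\big),
\end{aligned}\right.
\end{equation}
where $\pi'=(\zeta',\widetilde w',b',\dot b',\ldots)$.
\begin{enumerate}
\item[(a)] For every $(\zeta'_0,\widetilde w',b')$ close enough to the free datum of $P$, (\ref{EqAll}) defines a trajectory $P'$ in $\Nb$ with this free datum and with the same output as $P$. It depends continuously on the datum, and the datum of $P$ gives $P$.
\item[(b)] If $P$ is rough, every trajectory in $\Nb$ with the same output satisfies (\ref{EqAll}) with its own free datum. In particular, it is determined by that datum.
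\item[(c)] If $f$, $h$, $a(\cdot)$ and $b'(\cdot)$ are analytic, then so is the function $a'(\cdot)$ in (a).
\end{enumerate}
\end{theorem}

{\bf Proof:} See Appendix \ref{ApAll}.

\vskip.1cm
Part (a) asserts in particular that no regularity is lost: each new parameter belongs to the same class $C^{s_j}$ as the true one.

\subsection{Dependence on the regularity}\label{SubRole}

We write $\OBS_s$ to display the dependence on $s$, and $\OBS_\infty$ when every $s_j$ is infinite.

\begin{co}\label{CoRole}
(i) $\OBS_s$ depends only on which $s_j$ are infinite and, for the finite ones, on the signs of $s_i-s_j-l$, $l\in\mathbb Z$. In particular, all the vectors $s=(r,\ldots,r)$ with $r<\infty$ give the same condition.

(ii) Let $\gamma$ be a smooth function of $(t,X,W)$. If $d\gamma\in\OBS_\infty$ near a point $(t,X,W,\dot W,\ldots)$ that is regular for both classes, then $d\gamma\in\OBS_s$ at that point.
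\end{co}

{\bf Proof:} See Appendix \ref{ApCondition}.

\vskip.1cm
Thus a positive verdict of the smooth theory remains valid for rough parameters. By (\ref{EqToy}), a negative verdict may not. In that example, with $s=(r,r)$ and $r<\infty$, the covector field $dy_2-\theta\,dy_1=dX+W_1d\theta$ lies in $E$, and (\ref{EqR}) adds $d\theta$.

\begin{rem}\label{RemAnalytic}
Let $f$ and $h$ be analytic. For trajectories contained in one neighbourhood $\Nb$, Theorem \ref{ThCondition} remains true when the parameters with $s_j=\infty$ are required to be analytic. This follows from Theorem \ref{ThAll}(c), because inside $\Nb$ the proof perturbs $b$ only by polynomials.
\end{rem}

\begin{rem}\label{RemSource}
The condition of \cite{Source} is related to (\ref{EqCondition}) as follows. Let $f=g^0+\sum_lg^lW_l$, with smooth inputs. Suppose that $m$ observable functions $\widetilde h_i(t,X)$ have an invertible matrix $[\Li_{g^l}\widetilde h_i]$, with inverse $\nu$. Their time derivatives are observable too. Hence, modulo $\OBS$,
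\[
dW_j\equiv-\sum_i\nu^i_j\Big(d(\partial_t+\Li_{g^0})\widetilde h_i+\sum_lW_l\,d\Li_{g^l}\widetilde h_i\Big).
\]
The test in \cite[Theorem 2]{Source} asks that the right side vanish on the unobservable directions. That theorem is also stated for systems with fewer than $m$ such functions, and there it needs a correction. For $\dot X=W_1+W_2$, $y=X$, it declares $W_1$ identifiable (see \cite[Remark 4]{Source}), whereas only $W_1+W_2$ is. The later normal form \cite{NF} accounts for this coupling. Theorem \ref{ThCondition} does not need to distinguish the two cases.
\end{rem}

\section{HIV infection}\label{SecHIV}

We take the model of \cite{PN,Miao} that is studied in \cite{Source}, and we let the death rate of the infected cells vary in time together with the infection rate:
\begin{equation}\label{EqHIV}
\left\{\begin{aligned}
\dot T_U&=\lambda-\rho T_U-\eta(t)T_UV\\
\dot T_I&=\eta(t)T_UV-\delta(t)T_I\\
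\dot V&=N\delta(t)T_I-cV\\
y&=[V,~T],\qquad T:=T_U+T_I .
\end{aligned}\right.
\end{equation}
The states count uninfected cells, infected cells and virions. The unknown constants are the source rate $\lambda$, the death rate $\rho$ of uninfected cells, the burst size $N$ and the clearance rate $c$. All states and parameters are positive. Let $\eta\in C^{s_\eta}$ and $\delta\in C^{s_\delta}$.

\begin{pr}\label{PrHIV}
Suppose that $s_\delta<\infty$ and $g:=s_\eta-s_\delta\in[-1,\infty]$. Along every rough trajectory, the locally identifiable parameters are exactly the following:
\[
\begin{array}{c|l}
g=-1&\textnormal{none}\\
-1<g\le0&N\\
0<g\le1&N,~c\\
1<g\le2&N,~c,~\rho\\
g>2&N,~c,~\rho,~\lambda,~\eta(t),~\delta(t)
\end{array}
\]
The listed parameters take the same values on all the trajectories with the same output, close or not. If both rates range over the smooth functions, or both over the analytic functions, no parameter is locally identifiable.
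\end{pr}

We prove this directly in the next two subsections, which avoids any constant rank hypothesis. Each of the four steps below is an instance of the separation (\ref{EqR}). Put $A=\lambda-\rho T_U$ and $C=\eta(\lambda-A)>0$. From (\ref{EqHIV}),
\begin{equation}\label{EqHIVId}
\dot T=A-\frac{\dot V+cV}{N},\qquad\dot A=CV-\rho A .
\end{equation}

\subsection{The identifiable parameters}

Let $g>-1$. Then $\delta$ is itself a component of $w$. Call a signal {\it tame} if it is of class $C^{s_\delta^+}$, and write $\simeq$ for equality up to a tame signal. The states are tame, and so is $\eta^{(i)}$ when $g>i\ge0$.

If $p$ is tame and $p\dot V\simeq0$, then $p=0$. Otherwise $\delta=(\dot V+cV)/(NT_I)$ would be tame on a subinterval, which contradicts roughness. Now compare the rough trajectory with any other that has the same output. If they share a signal, they also share the tame coefficient of $\dot V$ in it.

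\begin{itemize}
\item By (\ref{EqHIVId}), $\dot T\simeq-\dot V/N$. So $N$ is shared, and so is $B:=N\dot T+\dot V=NA-cV$.
\item If $g>0$, then $\dot A$ is tame and $\dot B\simeq-c\dot V$. So $c$ and $A$ are shared.
\item If $g>1$, then $\dot C=\dot\eta(\lambda-A)-\eta\dot A$ is tame and $\ddot A\simeq C\dot V$. So $C$ is shared, and so is $\rho A$ by (\ref{EqHIVId}). Since $CV>0$, the function $A$ is not identically zero. Hence $\rho$ is shared.
\item If $g>2$, then $\ddot C\simeq-\eta\ddot A\simeq-\eta C\dot V$. So $\eta$ is shared. This determines $\lambda=A+C/\eta$, and then $T_U$, $T_I$ and $\delta$.
\end{itemize}

\subsection{The unidentifiable parameters}

Choose constants $\lambda',\rho',N',c'$ near the true ones, keeping fixed those listed in the table. Define
\begin{gather*}
A'=A+\Big(\frac1{N'}-\frac1N\Big)\dot V+\Big(\frac{c'}{N'}-\frac cN\Big)V,\\
T_U'=\frac{\lambda'-A'}{\rho'},\qquad T_I'=T-T_U',\\
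\delta'=\frac{\dot V+c'V}{N'T_I'},\qquad\eta'=\frac{\dot A'+\rho'A'}{V(\lambda'-A')} .
\end{gather*}
We have $A'\in C^{\sigma+1}$, because either $N'=N$, or $g=-1$ and $\dot V\in C^{\sigma+1}$. Substitution shows that these functions solve (\ref{EqHIV}) with the same output.

It remains to check their classes. Since $s_\delta\le\sigma+1$, we have $\delta'\in C^{s_\delta}$. Also $\eta'\in C^\sigma$, which suffices when $g\le0$. When $g>0$ we have $A'=A$, and
\[
\eta'=\eta\,\frac{\lambda-A}{\lambda'-A}+\frac{(\rho'-\rho)A}{V(\lambda'-A)} .
\]
For $g\le1$ this is $C^{s_\eta}$, because $A,V\in C^{\sigma+1}$. For $1<g\le2$ it is $C^{s_\eta}$, because $\rho'=\rho$ and $A\in C^{\sigma+2}$ by (\ref{EqHIVId}). For smooth or analytic rates, the formulas preserve the class with all four constants free.

In each case the new trajectory tends to the true one when the constants do. Finally, changing $\lambda$ alone changes $\eta$ and $\delta$ at every time. This proves Proposition \ref{PrHIV}.\fin

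\section{Conclusion}\label{SecConclusion}

The regularity of the time varying parameters is part of the identifiability problem. For every choice of H\"older classes, (\ref{EqCondition}) decides local identifiability along regular rough trajectories, and (\ref{EqAll}) gives all the indistinguishable trajectories near a regular point. In the HIV model, five different answers arise from the same equations and outputs.

These results concern exact data and a class $s$ fixed in advance. The general condition does not cover singular points, discontinuous parameters, or the exceptional parameters that are not rough.

\appendices

\section{Information contained in the output}\label{ApInfo}

Fix a $k$-regular point $P_0$ and work with germs at $P_0$. A function $\gamma$ is {\it determined} if $P_0$ has a neighbourhood with the following property. Whenever two trajectories $P,P'$ lie in it on a common interval and have the same output there, and $P$ is rough, we have $\gamma(P(t))=\gamma(P'(t))$ on that interval.

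A smooth function of determined functions is determined. Call a codistribution {\it good} if it is spanned by independent differentials of determined functions. Every function whose differential lies in a good codistribution is then determined.

\begin{lm}\label{LmInfo}
$\Omega_k$ is good. Moreover, $\Omega_k\cap E_\ell$ is spanned by differentials of functions of the coordinates of level greater than $\ell$, and $\Omega_k\cap E$ by differentials of functions of the slow coordinates.
\end{lm}

{\bf Proof:} {\it Step 1: $R_\ell$ preserves goodness.} Let $\Omega=\spn\{dH\}$ be a good codistribution met in the procedure, with $H$ a tuple of independent determined functions. Split the coordinates as $(p,q)$, where $q$ collects those of level at most $\ell$. Since $\Omega\cap E_\ell$ has constant rank, so has $\partial_qH$. By the constant rank theorem, after reordering,
\[
H=\big(v,~\Phi(p,v)\big),
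\]
where $v=v(p,q)$ and $\partial_qv$ has full row rank. The rows of $\Phi_p(p,v)\,dp$ span $\Omega\cap E_\ell$. Their derivatives with respect to $q$ span the same space as the rows of all the $\Phi_{pv_i}\,dp$. Since $dv\in\Omega$, we get
\[
R_\ell\Omega=\spn\{dH,~d\Phi_v\}.
\]

It remains to show that $\Phi_v$ is determined. Let $P=(p,q)$ and $P'=(p',q')$ be as in the definition. They give the same values to $v$ and to $\Phi$. Therefore the smooth map
\[
G(p,p',q)=\Phi\big(p,v(p,q)\big)-\Phi\big(p',v(p,q)\big)
\]
vanishes along $(p(t),p'(t),q(t))$. The signals $p$ and $p'$ are of class $C^{\ell^+}$, and $\ell^+\ge r_j^+$ for every component $w_j$ of $q$. If an entry of $\partial_qG$ were nonzero at some time, the implicit function theorem would give a relation (\ref{EqNotRough}) near that time. Hence, along the trajectories,
\[
\big(\Phi_v(p,v)-\Phi_v(p',v)\big)\,\partial_qv=0 .
\]
As $\partial_qv$ has full row rank, $\Phi_v$ is determined.

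{\it Step 2: the case $R_\ell\Omega=\Omega$.} Choose a basis of $\Omega\cap E_\ell$ whose coefficient matrix contains an identity block. The derivative of a basis element with respect to a component of $q$ lies in $\Omega\cap E_\ell$ and vanishes on that block, so it is zero. Thus $\Omega\cap E_\ell$ does not depend on $q$. For every $p$ near its base value, some $q$ near its base value satisfies $v(p,q)=v(P_0)$. Evaluating there shows that $\Omega\cap E_\ell$ is spanned by the differentials of the functions $p\mapsto\Phi(p,v(P_0))$.

{\it Step 3: induction.} The functions $t$ and $h$ are determined, so Steps 1 and 2 give the lemma for $\Omega_0$. (If there is no $w$, then $E$ is the whole cotangent space and only goodness is needed.) Suppose that the lemma holds for $\Omega_i$, $i<k$. Write $\Omega_i\cap E=\spn\{dz\}$, with $z$ a tuple of functions of the slow coordinates. Along any trajectory, $z(P(t))$ is $C^1$ with derivative $Dz(P(t))$. Since $z$ is determined, so is $Dz$. Hence
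\[
\Omega_i+\Li_D(\Omega_i\cap E)=\Omega_i+\spn\{dDz\}
\]
is good, and Steps 1 and 2 give the lemma for $\Omega_{i+1}$.\fin

\section{Proof of Proposition \ref{PrStop}}\label{ApStop}

The set of regular points is open by definition. To prove that it is dense, we order the coordinates of $\M_\infty$ as
\[
t\prec x\prec a\prec\dot a\prec\ddot a\prec\cdots\prec w .
\]
Within $x$ and within each $a^{(l)}$ we order by index. Within $w$, components of higher level come first. This is a well ordering, and $\xi'\prec\xi$ implies $\textnormal{level}(\xi')\ge\textnormal{level}(\xi)$.

The {\it leader} of a nonzero covector is the greatest coordinate whose differential occurs in it. At a given point, let $\Pi_k$ be the set of leaders of the covectors of $\Omega_k$. It is determined by finitely many matrix ranks, so it is locally constant on an open dense set. By Baire's theorem, there is a dense set of points that, for every $k$, are $k$-regular with $\Pi_k$ locally constant. We fix such a point and show that it is regular.

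Let $\Pi=\bigcup_k\Pi_k$. By row reduction, for each $\xi\in\Pi$ some $\Omega_k$ contains, near the point, a smooth covector field equal to $d\xi$ plus lower terms. Choose $k_0$ such that $\Pi_{k_0}$ contains every component of $w$ that is in $\Pi$. We claim that
\begin{equation}\label{EqLeader}
a_i^{(l)}\in\Pi,~~l\ge k_0\quad\Longrightarrow\quad a_i^{(l+1)}\in\Pi .
\end{equation}
Take a field $\omega\in\Omega_k$, $k\ge k_0$, equal to $da_i^{(l)}$ plus lower terms. It lies in $E$. So $\Li_D\omega\in\Omega_{k+1}$, and $\Li_D\omega$ equals $da_i^{(l+1)}$ plus lower terms plus a combination of the $dw_j$. By the choice of $k_0$, the projections of $\Omega_{k_0}$ and $\Omega_{k+1}$ on the $dw$ components have the same dimension, hence coincide. We can therefore cancel the $dw$ terms with a covector of $\Omega_{k_0}$. That covector involves only derivatives of $a$ of order at most $k_0\le l$. This proves (\ref{EqLeader}).

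By (\ref{EqLeader}), there is $K$ such that, for each $i$, either all or none of the $a_i^{(l)}$ with $l\ge K$ belong to $\Pi$. Also $t\in\Pi$. Hence the complement $\pi$ of $\Pi$ is a free set. It satisfies (T1) at every stage, because a nonzero combination of the $d\pi_i$ has its leader outside $\Pi$.

By induction along the well ordering, each $d\xi$ is, near the point, the sum of a field in some $\Omega_k$ and a combination of the $d\pi_i$ with $\pi_i\preceq\xi$. Since $\M_L$ has finitely many coordinates, (T2) holds near the point for a large enough $k$. So the point is regular.

Now let every $s_j$ be finite, so that $\dim E=n+1$, and work near an $(n+1)$-regular point. Put $Z_k=\Omega_k\cap E$ and $Z_{-1}=\spn\{dt\}$. If $Z_k=Z_{k-1}$, then $\Omega_{k+1}=\Omega_k$ and the sequence is stationary from there on. By dimension, this happens for some $k\le n$. Thus $\Omega_{n+1}=\Omega_n$.

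Go through the spaces $E_\ell$ from the smallest to the largest, and then the whole cotangent space. In each of them, extend the coordinate differentials already chosen to a basis of a complement of its intersection with $\Omega_n$. The chosen coordinates do not include $t$, and they satisfy (T1) and (T2) near the point.\fin

\section{Proof of Theorem \ref{ThAll}}\label{ApAll}

{\it Step 1: coordinates.} By Lemma \ref{LmInfo}, extending bases along the chain of the $E_\ell$, we can choose independent generators $\phi$ of $\Omega_k$ with the following property. For every level $r$, the covectors of $\Omega_k$ that involve only coordinates of level at least $r$ are spanned by those $d\phi_i$ for which $\phi_i$ depends only on such coordinates. Let $z$ collect the $\phi_i$ that depend only on slow coordinates.

Complete $\phi$ to independent generators $(\phi,\psi)$ of $\Omega_{k+1}$. By (T1), there are functions $\kappa$ such that $(\phi,\psi,\pi,\kappa)$ is a local chart of $\M_{k+1}$. Let $\Nb$ be an open box in this chart, small enough to serve as the neighbourhood on which $\phi$ is determined.

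On $\Nb$, the functions $t$ and $h$ depend only on $\phi$, and $Dz$ depends only on $(\phi,\psi)$. By (T2) and the choice of $\phi$, every coordinate $\xi$ of $\M_L$ can be written as
\begin{equation}\label{EqPsi}
\xi=\Psi_\xi(\phi,\pi),
\end{equation}
where the arguments that actually occur are functions of coordinates of $\M_k$ of level at least that of $\xi$. Since $D\zeta$ is a function on $\M_K$ and $K\le L$, we also get $D\zeta=F(\phi,\pi)$.

For slow $\xi$, only $z,\zeta,b,\dot b,\ldots$ occur in (\ref{EqPsi}). Applying $D$ gives the following identity on $\Nb$:
\begin{equation}\label{EqChain}
D\xi=\frac{\partial\Psi_\xi}{\partial z}Dz+\frac{\partial\Psi_\xi}{\partial\zeta}F+\sum_l\frac{\partial\Psi_\xi}{\partial b^{(l)}}\,b^{(l+1)} .
\end{equation}

{\it Step 2: proof of (b).} If $P$ is rough and $P'$ has the same output, then $\phi(P')=\phi(P)$. Evaluating (\ref{EqPsi}) and $D\zeta=F$ along $P'$ gives (\ref{EqAll}). Its solution is unique, because $F$ is smooth and the signals that drive it are continuous.

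{\it Step 3: (\ref{EqAll}) solves the model.} From here on, $P$ need not be rough. It solves (\ref{EqAll}) with its own datum. So, for a nearby datum, $\zeta'$ exists on all of $J$ and $\pi'(t)$ stays in the box. Let $Q(t)\in\Nb$ be the point that has the same $(\phi,\psi,\kappa)$ as $P(t)$ and has $\pi=\pi'(t)$. Then $(x',a',w')(t)$ are coordinates of $Q(t)$. The functions $t$, $h$ and $Dz$ take the same values at $Q(t)$ and at $P(t)$.

Let $\xi$ be a slow coordinate of $\M_L$. Differentiating $\xi(Q(t))=\Psi_\xi(z(P(t)),\pi'(t))$ and comparing with (\ref{EqChain}) at $Q(t)$, we find
\[
\frac{d}{dt}\,\xi(Q(t))=(D\xi)(Q(t)).
\]
For the components of $x$, this says $\dot x'=f(t,x',a',w')$. For the others, it says that $a^{(l)}(Q(t))$ is the $l$-th derivative of $a'$ for $l\le L$. So $(x',a',w')$ solves (\ref{EqReduced}), with the same output as $P$ and with the prescribed free datum.

{\it Step 4: regularity of $w'$.} The equation for $\zeta'$ is driven by $C^\sigma$ signals, so $\zeta'\in C^{\sigma+1}$. Every argument that occurs in $\Psi_{w_j}$ is therefore of class $C^{r_j}$, and $w_j'\in C^{r_j}$. Composition with a smooth map is continuous on each space $C^r(J)$. Together with the continuous dependence of ODE solutions, this shows that $\zeta'$, $x'$ and $w'$ depend continuously on the datum, each in its own class.

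{\it Step 5: regularity of $a'$.} We must show that $a'$ is smooth, although it is computed from signals of finite regularity. Regard the coordinates of $P$ and of $\pi'$ as independent variables. They range over $\Nb$ and over the box, with the higher derivatives of $a$ and $b'$ unrestricted. Group them as
\[
e=(x,\zeta'),\quad v=(w,\widetilde w'),\quad u=(t,a,b',\dot a,\dot b',\ldots),
\]
and set
\[
\widehat D=D+F(\phi,\pi')\cdot\frac{\partial}{\partial\zeta'}+\sum_lb'^{(l+1)}\cdot\frac{\partial}{\partial b'^{(l)}} .
\]
Fix a component $a_i$ and let $A_l=\widehat D^l\,\Psi_{a_i}(z,\pi')$. As in Step 3, (\ref{EqChain}) gives $A_l=\Psi_{a_i^{(l)}}(z,\pi')$ for $l\le L$. So $A_0,\ldots,A_L$ do not depend on $v$. We claim that
\begin{equation}\label{EqNoV}
\partial A_l/\partial v=0\quad\textnormal{for every } l\ge0 .
\end{equation}

On an open dense set, the ranks of $\partial_e(A_0,\ldots,A_l)$, $l\le L$, are locally constant. Work near a point of this set. Since $L\ge n+n_\zeta=\dim e$, there is a first $l\le L$ such that $\partial_eA_l$ is a combination of the preceding gradients. Then $A_l$ is locally a smooth function of $A_0,\ldots,A_{l-1}$ and finitely many components of $u$. The set of functions of this form is therefore stable under $\widehat D$, so it contains every $A_{l'}$. This proves (\ref{EqNoV}) on a dense set, and hence everywhere by continuity.

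Along the solution of (\ref{EqAll}), $e$ and $u$ are $C^1$ and $v$ is continuous. By (\ref{EqNoV}), $A_l$ is $C^1$ along it, with derivative $A_{l+1}$. Thus $a_i'=A_0$ is smooth. Each of its derivatives depends continuously on the datum in the uniform norm. In particular, $P'$ lies in $\Nb$ for nearby data. This completes (a).

{\it Step 6: proof of (c).} If $f$ and $h$ are analytic, all the maps above can be chosen analytic, since they come from differentiation and the constant rank theorem. Fix $t_1\in J$. On a short interval around $t_1$, replace $v(t)$ by a uniformly close polynomial and solve $\dot e=\widehat De$ with the same $e(t_1)$ and the same $u(t)$.

Along this solution $A_0$ is analytic, and its derivatives at $t_1$ are the values of the $A_l$. By (\ref{EqNoV}), they do not depend on the polynomial. So all sufficiently close polynomials give the same analytic function. Letting them tend to $v$, we see that this function is $a_i'$.\fin

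\section{Proofs of Theorem \ref{ThCondition} and Corollary \ref{CoRole}}\label{ApCondition}

{\it Sufficiency.} By the constant rank hypothesis, (\ref{EqCondition}) holds on a neighbourhood of $P(t_0)$. By Lemma \ref{LmInfo}, $\gamma$ is determined on a possibly smaller neighbourhood. All the trajectories close enough to $P$ stay in it during a fixed short interval around $t_0$. Hence $\gamma$ is locally identifiable.

{\it Necessity.} Apply Theorem \ref{ThAll} at $P(t_0)$, on a short interval that is a neighbourhood of $t_0$ in $J$. By (\ref{EqPsi}), $\gamma=\Gamma(\phi,\pi)$. If (\ref{EqCondition}) fails, then $\partial\Gamma/\partial\pi_i\ne0$ at $P(t_0)$ for some $i$.

Perturb the free datum so that $\pi_i(t_0)$ increases by $\tau$ and the rest of $\pi(t_0)$ is unchanged. To do this, add $\tau$ to a component of $\zeta(t_0)$ or of $\widetilde w$, or add $\tau(t-t_0)^l/l!$ to a component of $b$. Theorem \ref{ThAll}(a) gives trajectories $P^\tau$ with the same output as $P$. They tend to $P$ as $\tau\to0$, and $\gamma(P^\tau(t_0))\ne\gamma(P(t_0))$ for small $\tau\ne0$.

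It remains to extend $P^\tau$ to $J$. Suppose that it is defined up to a time $t_2$ with $t_0<t_2<\max J$. Choose $t_0<t_1<t_2<t_3$ such that $P([t_1,t_3])$ lies in one of the neighbourhoods given by Theorem \ref{ThAll}. For small $\tau$, the trajectory $P^\tau$ lies in that neighbourhood on $[t_1,t_2]$. There it has a free datum $(\zeta^\tau(t_1),\widetilde w^\tau,b^\tau)$, relative to the free set of that neighbourhood.

Multiply $\widetilde w^\tau-\widetilde w$ and $b^\tau-b$ by a fixed smooth function equal to $1$ near $t_1$ and to $0$ near $t_2$, and extend the products by zero. Adding them to $\widetilde w$ and $b$, and keeping $\zeta^\tau(t_1)$, gives a datum on $[t_1,t_3]$ that tends to that of $P$. By Theorem \ref{ThAll}(a), it defines a trajectory with the same output as $P$. By Theorem \ref{ThAll}(b), this trajectory coincides with $P^\tau$ on an interval to the right of $t_1$.

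Gluing on that interval gives a trajectory defined up to $t_3$. It has the same value at $t_0$ as before, and it still tends to $P$. By compactness of $J$, finitely many such steps, to the right and to the left, cover $J$. So $\gamma$ is not locally identifiable.\fin

\vskip.1cm
{\it Proof of Corollary \ref{CoRole}.} The procedure uses $s$ only through the set of its infinite entries, the integers $k_j$ and the relative order of the $r_j$. This gives (i).

For (ii), take a short smooth trajectory that passes through the point to a sufficiently high order. Suppose that $d\gamma\notin\OBS_s$ there. The construction of $P^\tau$ on a short interval does not use roughness. For a smooth $P$, (\ref{EqAll}) shows that $P^\tau(t)$ is smooth in $(t,\tau)$. So $\gamma$ is not locally identifiable in the smooth class. This contradicts Theorem \ref{ThCondition} for that class, in which every trajectory is rough.\fin

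\section{Proof of Theorem \ref{ThGeneric}}\label{ApGeneric}

We use two known facts.
\begin{itemize}
\item A Borel subset of a complete metric vector space is shy if some compactly supported probability measure vanishes on all its translates. Subsets and countable unions of shy sets are shy, and shy sets have empty interior \cite{HSY}.
\item For $0<\beta<\infty$, a bounded subset of $C^\beta$ on a cube of dimension $\nu$ has an $\varepsilon$-net, in the uniform norm, with at most $\exp(C\varepsilon^{-\nu/\beta})$ elements, for all $0<\varepsilon<1$ \cite{KT}.
\end{itemize}

We may assume that $J=[0,1]$ and that some $s_j$ is finite. In (\ref{EqNotRough}), after shrinking the interval and multiplying by a cutoff, we can take an interval with rational endpoints and a function $G$ with compact support.

Fix the index $j$, such a closed interval $I$, the number $\nu$ of arguments of $G$, and an integer $R$. Put $\beta=r_j^+$ and choose an integer $S\ge\max\{1,\nu\beta\}$. Let $\mathcal B$ be the closure in $\mathcal W^s$ of the set of inputs that satisfy (\ref{EqNotRough}) on $I$ with
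\[
\|p\|_{C^\beta}\le R,\qquad\|G\|_{C^S}\le R,\qquad\operatorname{supp}G\subseteq[-R,R]^\nu .
\]
Countably many such sets cover the inputs that are not rough. A closed shy set is nowhere dense, so it suffices to prove that $\mathcal B$ is shy.

The functions $G$ are uniformly Lipschitz, and $\nu/S\le1/\beta$. Taking nets for $p$ and $G$, we cover $\mathcal B$ by at most $\exp(C\varepsilon^{-1/\beta})$ closed sets
\begin{equation}\label{EqTube}
\big\{W:~\textstyle\sup_I|w_j-G(p,\widehat w_j)|\le\varepsilon\big\},
\end{equation}
each with a fixed pair $(G,p)$.

Choose $\alpha$ with $r_j<\alpha<\beta$, and a smooth function $\chi$ supported in $(0,1)$ with $\chi(1/2)=1$. Let the variables $U_{li}$ be independent and uniform on $[-1,1]$, and set
\[
Y(t)=\sum_{l\ge1}2^{-l\alpha}\sum_{i=0}^{2^l-1}U_{li}\,\chi(2^lt-i).
\]
The $l$-th term has $C^{r_j}$ norm $O(2^{-l(\alpha-r_j)})$, uniformly in the $U_{li}$. So $Y$ is a continuous function of $(U_{li})$, which ranges over a compact cube, and its law has compact support in $C^{r_j}$.

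Take any $W\in\mathcal W^s$, and add to $W_j$ the $k_j$-fold integral of $Y$ from $0$. This adds $Y$ to $w_j$ and leaves $\widehat w_j$ unchanged. Fix $l$ and condition on all the $U_{l'i}$ with $l'\ne l$. At least $|I|2^l-2$ of the points $(i+1/2)2^{-l}$ lie in $I$. The values of $Y$ at these points are independent, and each is uniform on an interval of length $2\cdot2^{-l\alpha}$.

With $\varepsilon=2^{-l\alpha}/2$, the perturbed input therefore belongs to any given set (\ref{EqTube}) with probability at most $2^{2-|I|2^l}$. Hence it belongs to $\mathcal B$ with probability at most
\[
\exp\big(C'2^{l\alpha/\beta}\big)\,2^{2-|I|2^l}.
\]
Since $\alpha<\beta$, this tends to zero as $l\to\infty$. The probability is thus zero for every $W$, and $\mathcal B$ is shy.\fin

\end{document}
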